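\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{Single-Pass Sparse Regression Codes Attain the\\ Gaussian Wyner-Ziv and Dirty-Paper Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested sparse regression codes are known to attain the Gaussian Wyner-Ziv function and the dirty-paper capacity when both terminals search exhaustively. We show that they attain both limits, for all variances, distortions and powers, with encoders and decoders that make one pass over the i.i.d.\ Gaussian design matrix. At any fixed gap from the limit, the sections have bounded size, the cost is $O(n^2)$ real operations, and the error probability is exponentially small in the block length $n$. With sections of size at most $n^b$, for any $b>0$, the gap is $O(\sqrt{\log\log n/\log n})$. For the dirty-paper channel, these two statements use a high-rate outer code. The codebook can have either equal coefficients and equal subsections, or the classical pair of nested rates. The underlying bounds hold for arbitrary sequences that satisfy energy constraints and are independent of the code. The construction also attains the Gaussian Berger-Tung region.
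\end{abstract}

\section{Introduction}\label{sec:intro}
Binning is the step that makes side-information useful in network information theory. It requires one codebook to serve as a quantizer and as a channel code at the same time, and it is hard to make both tasks computationally feasible. The two basic examples are lossy compression with side-information at the decoder \cite{WynerZiv} and communication with interference known at the encoder \cite{GP,Costa}. For their Gaussian versions, nested lattices attain the optimal rates \cite{ZSE}, and polar lattices do so in quasi-linear time \cite{PolarLat}. Polar-coded quantization has also been developed for distributed source coding \cite{Sener}.

Sparse regression codes (SPARCs) were introduced by Barron and Joseph \cite{JB12,JB14}. For point-to-point problems they have rate-optimal feasible algorithms, both for the AWGN channel \cite{JB14,RGV,RHV} and for lossy compression \cite{VST,RV26}. Venkataramanan and Tatikonda \cite{VT12} showed how to bin a SPARC by cutting its sections into subsections. With minimum-distance encoding and decoding, they obtained the Wyner-Ziv function below a distortion threshold, and the dirty-paper capacity above an interference threshold. Their $L$ sections have $L^b$ columns each, with $b$ sufficiently large. Both thresholds come from a restriction in the source coding theorem, which was later removed \cite{VT17}; see \cite[Ch.~9]{Mono} for the resulting schemes.

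These binning schemes take exponential time. It is remarked in \cite{VT12}, without proof, that the results extend to feasible algorithms, and the analysis is left as a goal; see also the open problems in \cite[Sec.~10.3]{Mono}. We know of no proof in the literature. The point-to-point algorithms for i.i.d.\ designs do not combine directly. The encoder uses coefficients that decay at a speed set by the quantization rate, and the decoder uses a speed set by the channel capacity. A nested code has only one set of coefficients, and the two rates differ.

This paper gives feasible nested SPARCs for both problems and all Gaussian parameters. The results are as follows.
\begin{enumerate}
\item Each terminal computes at most one inner product per column. At any fixed gap from the limit, the sections have bounded size, the cost is $O(n^2)$, and the error probability is $e^{-\Omega(n)}$.
\item For every $b>0$, sections of size at most $n^b$ give a gap of $O(\sqrt{\log\log n/\log n})$.
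\item The codebook and bins can have exactly the form used in \cite{VT12}, with two larger nested rates whose difference is optimal. Alternatively, the nested rates can approach those of \cite{VT12}, with unequal coefficients and subsections.
\item The underlying theorems hold for individual source, side-information, state and noise sequences. These need only satisfy energy bounds and be independent of the random code.
\end{enumerate}
For the dirty-paper channel, items 1 and 2 use a high-rate outer code, as in \cite{JB12,JB14}. At a fixed gap, sections of sufficiently large polynomial size give vanishing error probability without it. Our contribution concerns SPARCs: polar lattices remain faster.

The method is to let the encoder \emph{sample} a column from each section instead of minimizing a residual. The sampled column is close in law to a Gaussian vector whose mean the encoder controls. This mean determines how much of the column's index the decoder can recover. Feeding earlier columns back into the mean changes the coefficients of the codeword but leaves the bin rates unchanged. The two requirements on the power allocation therefore no longer conflict.

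Several ingredients are borrowed. Rejection sampling is a standard tool for channel simulation \cite{HJMR}, and comparison with an ideal law is in the spirit of the likelihood encoder \cite{SCP}. Our index-weighted likelihood test is a relative of the Poisson matching lemma \cite{LA} and its finite versions \cite{PKL,PK}. Splitting a Gaussian channel into many weak steps underlies stochastic localization \cite{Eldan} and diffusion-based compression \cite{Theis}. The rate calculations mirror successive Wyner-Ziv refinement \cite{SM} and successive dirty-paper coding \cite{CS}. What is added here is a realization of these steps inside one additive codebook, and a proof that section errors do not spread even when the sections have bounded size.

Section \ref{sec:sparc} defines the codebooks, and Section \ref{sec:pass} analyzes the two single-pass procedures. Sections \ref{sec:wz} and \ref{sec:dp} treat the Wyner-Ziv and dirty-paper problems. Section \ref{sec:bt} treats distributed source coding.

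\emph{Notation}: Bold-face letters denote vectors in $\mathbb{R}^n$ and matrices. We write $\norm{\mb x}$ for the Euclidean norm, $\abs{\mb x}=\norm{\mb x}/\sqrt n$, and $\phi$ for the $\mc N(0,\mb I)$ density. Logarithms are natural. Cost is the number of real operations, with exponentials and uniform random numbers counted at unit cost.

\section{Sparse Regression Codes}\label{sec:sparc}
The design matrix $\mb A$ has $n$ rows and i.i.d.\ $\mc N(0,1)$ entries. Its columns are grouped into $L$ sections, and we put $k=n/L$. A codeword is $\mb A\beta=\sum_\ell\gamma_\ell\mb a_\ell$, where $\mb a_\ell$ is a column of section $\ell$ and the coefficients $\gamma_\ell$ are fixed in advance.

\begin{defi}[Nested codebook]
Section $\ell$ consists of $K_\ell$ subsections of $M'_\ell$ columns, so it has $M_\ell=K_\ell M'_\ell$ columns. Column $(p,i)$ is the $i$th column of subsection $p$. A bin is specified by one subsection $p_\ell$ in each section. The nested rates are $R_1=\frac1n\sum_\ell\log M_\ell$ and $R_2=\frac1n\sum_\ell\log M'_\ell$. The rate of the code is $R_1-R_2=\frac1n\sum_\ell\log K_\ell$.
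\end{defi}

This is the codebook of \cite{VT12} when $K_\ell,M'_\ell,\gamma_\ell$ do not depend on $\ell$. We specify the coefficients indirectly.

\begin{defi}[Schedule]
Given $t_*>0$ and $\omega\ge1$, a schedule consists of times $0=t_0<\dots<t_L=t_*$ and gains $\kappa_1,\dots,\kappa_L\ge0$. Put $\delta_\ell=t_\ell-t_{\ell-1}$, $\rho_\ell=1+t_\ell$, and
\[
\gamma_{j,\ell}=\sqrt{\delta_j}\prod_{i=j+1}^{\ell}(1+\delta_i\kappa_i),\qquad \gamma_j=\gamma_{j,L}.
\]
The resulting nested codebook is \emph{$B$-regular} if $\omega\le B$ and, for all $\ell$,
\[
\frac1{BL}\le\delta_\ell\le\frac BL,\qquad \kappa_\ell\le B,\qquad \log M_\ell\le Bk.
\]
\end{defi}

The partial sums $\mb T_\ell=\sum_{j\le\ell}\gamma_{j,\ell}\mb a_j$ run from $\mb T_0=\mb 0$ to $\mb T_L=\mb A\beta$. They satisfy $\mb T_\ell=(1+\delta_\ell\kappa_\ell)\mb T_{\ell-1}+\sqrt{\delta_\ell}\,\mb a_\ell$. Hence, for any vector $\mb w$,
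\be\label{eq:key}
\begin{split}
\mb T_\ell&=\mb T_{\ell-1}+\delta_\ell\mb w+\sqrt{\delta_\ell}\,(\mb a_\ell-\mb m),\\
\text{where}\quad \mb m&=\sqrt{\delta_\ell}\,(\mb w-\kappa_\ell\mb T_{\ell-1}).
\end{split}
\ee

The sizes $\log K_\ell$ and $\log M_\ell$ will be governed respectively by
\be\label{eq:rh}
\begin{split}
r_\ell&=\frac{n\delta_\ell}{2\rho_{\ell-1}},\\
h_\ell&=\frac{n\delta_\ell}{2}\left[\omega(1-\kappa_\ell t_{\ell-1})^2+\kappa_\ell^2t_{\ell-1}\right].
\end{split}
\ee
Writing $t=t_{\ell-1}$ and $\rho=\rho_{\ell-1}$ and expanding the squares, we get
\be\label{eq:hr}
h_\ell-r_\ell=\frac{n\delta_\ell}{2}\Big[(\omega-1)(1-\kappa_\ell t)^2+\frac t\rho(1-\kappa_\ell\rho)^2\Big]\ge0.
\ee
For a regular codebook, comparison with an integral gives
\be\label{eq:sum}
\frac1n\sum_\ell r_\ell=\frac12\log(1+t_*)+O(1/L),
\ee
whatever the gains are. Three schedules are of particular interest.

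\emph{Uniform schedule}: Let $\lambda=(1+t_*)^{1/(2L)}$, $\rho_\ell=\lambda^{2\ell}$ and $\kappa_\ell=1/((1+\lambda)\rho_{\ell-1})$. Then $1+\delta_\ell\kappa_\ell=\lambda$, so
\[
\gamma_\ell=\lambda^{L-1}\sqrt{\lambda^2-1},\qquad r_\ell=n(\lambda^2-1)/2.
\]
Neither depends on $\ell$. This schedule will give codebooks of the form used in \cite{VT12}.

\emph{Minimal schedule}: Let $\mu=(1+\omega t_*)^{1/L}$, $1+\omega t_\ell=\mu^\ell$ and $\kappa_\ell=\omega/(1+\omega t_{\ell-1})$. Then $\gamma_\ell^2\propto\mu^{-\ell}$ and $h_\ell=n(\mu-1)/2$, so
\be\label{eq:min}
\frac1n\sum_\ell h_\ell=\frac12\log(1+\omega t_*)+O(1/L).
\ee
This schedule will give the classical nested rates.

\emph{Parallel schedule}: Let $t_\ell=\ell t_*/L$ and $\kappa_\ell=0$. The coefficients are equal. With this schedule the Wyner-Ziv encoder and the dirty-paper decoder will treat all sections in parallel, after a single multiplication by $\mb A^{\top}$.

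In all three schedules, $\delta_\ell=\Theta(1/L)$, $\kappa_\ell=O(1)$ and $h_\ell=O(k)$, uniformly for $(t_*,\omega)$ in a compact subset of $(0,\infty)\times[1,\infty)$. The section sizes in our corollaries satisfy $\log M_\ell\le2\max_jh_j+k+2$, with $k\ge1$. So one constant $B$, fixed in advance, makes all those codebooks regular.

\section{SPARC with Single-Pass Encoding and Decoding}\label{sec:pass}

\subsection{Parameters and Standard Estimates}
Fix a $B$-regular codebook. Below, $C$ and $c$ are positive constants that depend only on $B$ and may change from line to line. The constant $\Gamma=\Gamma(B)$ is chosen sufficiently large after all of them. We use a slack $\eta>0$ and a tolerated number $u$ of section errors. The pair $(\eta,u)$ is \emph{admissible} if
\be\label{eq:adm}
\eta\le1/\Gamma,\qquad 1\le u\le\eta^2L,\qquad \eta^2k\ge\Gamma\log(L/u).
\ee
We assume this throughout. It implies $\eta^2k\ge\Gamma$ and $1/L\le\eta$. An event is \emph{rare} if its probability is at most
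\be\label{eq:rare}
C\exp(-c\,\eta^2ku).
\ee
A property holds for \emph{most} $\ell$ if it fails for fewer than $u/8$ indices.

The following choices are admissible for all large $n$.
\begin{itemize}
\item[(A)] Fix a small $\eta$, let $L=\lceil n/k_0\rceil$ for a large constant $k_0$, and let $u=\eta^2L$. The sections have bounded size, and \eqref{eq:rare} is $Ce^{-c\eta^4n}$.
\item[(B)] Given $b>0$, let $L=\lceil Bn/(b\log n)\rceil$, $\eta^2=\Gamma(\log k)/k$ and $u=\eta^2L$. Then $M_\ell\le n^b$, $\eta=\Theta(\sqrt{\log\log n/\log n})$, and \eqref{eq:rare} is at most $e^{-n/\log^2n}$.
\item[(C)] Fix a small $\eta$, let $L=\lceil n/(k_0\log n)\rceil$ for a large constant $k_0$, and let $u=1$. The sections have polynomial size, and \eqref{eq:rare} is at most $1/n$.
\end{itemize}

\begin{fact}\cite{Vershynin}\label{fact:gauss}
(a) Let $\mb G\sim\mc N(0,\mb I)$. Fix a vector $\mb w$ and a scalar $a$ with $\abs{\mb w},\abs a\le C$. Then $\abs{\mb w+a\mb G}^2$ is within $\eta$ of $\abs{\mb w}^2+a^2$, except with probability $4e^{-c\eta^2n}$.

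(b) The operator norm of an $n\times L$ matrix with i.i.d.\ $\mc N(0,1)$ entries exceeds $\sqrt n+\sqrt L+x$ with probability at most $2e^{-x^2/2}$.
\end{fact}

Since $\eta^2n\ge\Gamma L$ and $n\ge ku$, a union of $CL$ exceptional events from part (a) is rare.

\begin{fact}\label{fact:count}
Let $L$ events be adapted to a filtration, each with conditional probability at most $\pi$ given the past, where $8eL\pi\le u$. Then at least $u/8$ of them occur with probability at most $(8eL\pi/u)^{u/8}$. In particular, this event is rare if $\pi\le2e^{-\eta^2k/2}$.
\end{fact}

Indeed, with $j=\lceil u/8\rceil$ the probability is at most $\binom Lj\pi^j\le(eL\pi/j)^j$. The last assertion follows from \eqref{eq:adm}.

\subsection{The Sampling Encoder}
For $\mb m\in\mathbb{R}^n$ let
\[
\Lambda_{\mb m}(\mb a)=\exp\big(\ip{\mb a}{\mb m}-\norm{\mb m}^2/2\big),
\]
so that $\Lambda_{\mb m}\phi$ is the $\mc N(\mb m,\mb I)$ density.

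In each section, the encoder has an ordered list of $H$ columns, where $2\eta k\le\log H\le Bk$. It also has a \emph{probe} $\mb m$, which is a deterministic function of the columns chosen in earlier sections. If the inequality
\be\label{eq:budget}
\norm{\mb m}^2/2+2\eta k\le\log H
\ee
fails, the probe is reset to $\mb 0$. Thus the probe actually used always satisfies \eqref{eq:budget}.

Put $\theta=\exp(\norm{\mb m}^2/2+\eta k)$. The encoder goes through the list and accepts a column $\mb a$ with probability $\min\{1,\Lambda_{\mb m}(\mb a)/\theta\}$. It chooses the first column accepted. If the first $H-1$ columns are rejected, it chooses the last. Let $J$ be the position of the chosen column.

\begin{lem}\label{lem:sample}
Fix $\mb m$ satisfying \eqref{eq:budget}, and let $\varepsilon=e^{-\eta^2k/(4B)}$.

(a) $\PP(J>\theta e^{\eta k})\le2e^{-\eta k}$.

(b) Given $J$ and the chosen column, every other column of the section has a density bounded by $2\phi$.

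(c) The chosen column has a positive density $f$, and $\int f^2/(\Lambda_{\mb m}\phi)\le e^{6\varepsilon}$.
\end{lem}
\begin{IEEEproof}
Let $q$ be the probability that a given column is accepted, so that $\theta q=\int\min\{\Lambda_{\mb m},\theta\}\phi$. If $\mb a=\mb m+\mb G$ with $\mb G$ standard Gaussian, then $\Lambda_{\mb m}(\mb a)>\theta$ exactly when $\ip{\mb G}{\mb m}>\eta k$. This has probability at most $\varepsilon\le1/2$, because $\norm{\mb m}^2\le2Bk$. Therefore $1-\varepsilon\le\theta q\le1$.

It follows that $\EE J\le1/q\le2\theta$, and Markov's inequality gives (a). A rejected column has density at most $\phi/(1-q)$, and $q\le1/\theta\le1/2$. An unexamined column has density $\phi$. This gives (b).

For (c), let $\zeta=(1-q)^{H-1}$. Then
\[
f=(1-\zeta)\frac{\min\{\Lambda_{\mb m},\theta\}}{\theta q}\,\phi+\zeta\phi,
\]
so $f/(\Lambda_{\mb m}\phi)\le1+2\varepsilon+\zeta/\Lambda_{\mb m}$. In $L^2(\Lambda_{\mb m}\phi)$, the norm of $1/\Lambda_{\mb m}$ is $e^{\norm{\mb m}^2/2}\le e^{Bk}$. By \eqref{eq:budget}, $H\ge\theta e^{\eta k}$, so $\zeta\le\exp(-e^{\eta k}/4)$. Since $\eta k\ge\sqrt k$ and $k\ge\Gamma$, we get $\zeta e^{Bk}\le e^{-k}\le\varepsilon$. By the triangle inequality, the norm of $f/(\Lambda_{\mb m}\phi)$ is at most $1+3\varepsilon$.
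\end{IEEEproof}

Attach a subscript $\ell$ to the quantities of section $\ell$, and let $\mb a_\ell$ be the chosen column. Define
\[
\mb G_\ell=\mb a_\ell-\mb m_\ell,
\]
where $\mb m_\ell$ is the probe after any reset. Let $\mc F_\ell$ be generated by the first $\ell$ sections and the random numbers used in them. Define a second probability law by
\[
\frac{d\QQ}{d\PP}=\prod_{\ell=1}^L\frac{\Lambda_{\mb m_\ell}(\mb a_\ell)\phi(\mb a_\ell)}{f_\ell(\mb a_\ell)}.
\]
The $\ell$th factor has $\PP$-mean one given $\mc F_{\ell-1}$. Under $\QQ$, the vector $\mb G_\ell$ is therefore $\mc N(0,\mb I)$ and independent of $\mc F_{\ell-1}$. In particular, $\mb G_1,\dots,\mb G_L$ are i.i.d.\ under $\QQ$.

Successive conditioning and Lemma \ref{lem:sample}(c) give $\EE_\QQ(d\PP/d\QQ)^2\le e^{6\varepsilon L}$, and $\varepsilon L\le u$ by \eqref{eq:adm}. By Cauchy-Schwarz, every event $\mc E$ satisfies
\be\label{eq:transfer}
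\PP(\mc E)\le e^{3u}\,\QQ(\mc E)^{1/2}.
\ee
As $\eta^2k\ge\Gamma$, \emph{an event that is rare under $\QQ$ is rare under $\PP$}.

\subsection{The Threshold Decoder}
The decoder visits the sections in order. It forms $\hat{\mb T}_{\ell-1}$ from its earlier decisions $\hat{\mb a}_j$, in the same way as $\mb T_{\ell-1}$ is formed from the $\mb a_j$. Its probe has the form
\be\label{eq:probe}
\hat{\mb m}_\ell=\sqrt{\delta_\ell}\,(\mb g_\ell+\chi_\ell\hat{\mb T}_{\ell-1}).
\ee
Here $\chi_\ell$ is a constant with $\abs{\chi_\ell}\le B+1$. The vector $\mb g_\ell$ is known to the decoder, and may be any deterministic function of $\mb a_1,\dots,\mb a_L$. A tested column $\mb a$ \emph{passes} if $\Lambda_{\hat{\mb m}_\ell}(\mb a)$ is at least its threshold. There are two modes.

\emph{Source mode}: The encoder's list is the whole section, with column $(p,i)$ in position $(i-1)K_\ell+p$. The decoder is told the subsection $p_\ell$ of the chosen column. It tests the columns $(p_\ell,i)$ with $i\ge2$, using thresholds $e^{\eta k}(i-1)$. It outputs the first that passes, or $(p_\ell,1)$ if none does. Put $\tau_\ell=-\log K_\ell$.

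\emph{Channel mode}: The encoder's list is a prescribed subsection $p_\ell$, in its natural order. The decoder does not know $p_\ell$. It tests every column $(p,i)$, using threshold $e^{\eta k}K_\ell\,i$. It outputs the first that passes, or $(1,1)$ if none does. Put $\tau_\ell=\log K_\ell$.

Define the score of a vector $\mb w$ in section $\ell$ by
\be\label{eq:score}
\begin{split}
\Psi_\ell(\mb w)&=\log\Lambda_{\mb w}(\mb a_\ell)-\norm{\mb m_\ell}^2/2\\
&=\ip{\mb G_\ell}{\mb w}-\norm{\mb w-\mb m_\ell}^2/2.
\end{split}
\ee
Let $\mb m^\circ_\ell$ be \eqref{eq:probe} with $\mb T_{\ell-1}$ in place of $\hat{\mb T}_{\ell-1}$. It is the probe of a decoder that has made no mistakes. The next lemma shows that it suffices to analyze this probe.

\begin{lem}\label{lem:decode}
In either mode, suppose that the following hold outside a rare event:

(i) $\norm{\mb m^\circ_\ell-\mb m_\ell}\le C\sqrt k$ for all $\ell$;

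(ii) $\Psi_\ell(\mb m^\circ_\ell)\ge\tau_\ell+(\Gamma-C)\eta k$, except at fewer than $u/4$ indices.

Then, outside a rare event, fewer than $u$ sections are decoded incorrectly and $\abs{\hat{\mb T}_L-\mb T_L}\le C\eta$.
\end{lem}
\begin{IEEEproof}
We discard four more rare events and then argue deterministically.

\emph{Long searches}: By Lemma \ref{lem:sample}(a) and Fact \ref{fact:count}, we may assume that $J_\ell\le\theta_\ell e^{\eta k}$ for most $\ell$. For such $\ell$, the chosen column, if tested, has threshold at most $\exp(\norm{\mb m_\ell}^2/2+\tau_\ell+3\eta k)$. It therefore passes if
\be\label{eq:pass}
\Psi_\ell(\hat{\mb m}_\ell)\ge\tau_\ell+3\eta k.
\ee

\emph{False alarms}: A false alarm occurs in a section if a tested column other than the chosen one passes. Condition on all pairs $(J_\ell,\mb a_\ell)$, $1\le\ell\le L$. This fixes every $p_\ell$ and $\mb g_\ell$. The encoder depends on earlier sections only through the chosen columns. Hence the sections are conditionally independent, and Lemma \ref{lem:sample}(b) applies to each.

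Now reveal the sections in order. The probe $\hat{\mb m}_\ell$ is determined before section $\ell$ is revealed. For a fixed $\mb w$, a standard Gaussian $\mb G$ and $x>0$,
\[
\sum_{i\ge1}\PP\big(\Lambda_{\mb w}(\mb G)\ge xi\big)\le\frac{\EE\Lambda_{\mb w}(\mb G)}{x}=\frac1x.
\]
In both modes, the conditional probability of a false alarm is thus at most $2e^{-\eta k}$. By Fact \ref{fact:count}, we may assume that most sections have none. A section is decoded correctly if it has no long search, has no false alarm, and satisfies \eqref{eq:pass}.

\emph{Size of the accumulated error}: A \emph{pattern} $\Pi$ is a set $E$ of fewer than $u$ sections, together with one column position in each of them. By \eqref{eq:adm}, the number of patterns is at most
\[
(eL/u)^ue^{Bku}\le e^{(B+1)ku}.
\]
Let $\mb a^\Pi_j$ be the column that $\Pi$ specifies in section $j\in E$, and put
\[
\mb D^\Pi_\ell=\sum_{j\in E,\ j\le\ell}\gamma_{j,\ell}(\mb a_j^\Pi-\mb a_j).
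\]
There are at most $e^{Bn}$ ways to select one column from every section. By Fact \ref{fact:gauss}(b), all the resulting $n\times L$ matrices have norm at most $C\sqrt n$, except with probability $2e^{-n}$. Also $\gamma_{j,\ell}\le C/\sqrt L$. So we may assume that, for all $\Pi$ and $\ell$,
\be\label{eq:size}
\norm{\mb D^\Pi_\ell}\le C\sqrt{nu/L}\le C\eta\sqrt n.
\ee

\emph{Direction of the accumulated error}: For a fixed pattern, $\mb D^\Pi_{\ell-1}$ is $\mc F_{\ell-1}$-measurable. Under $\QQ$, the inequality
\be\label{eq:dir}
\abs{\ip{\mb G_\ell}{\mb D^\Pi_{\ell-1}}}\le4\sqrt{(B+3)k}\;\norm{\mb D^\Pi_{\ell-1}}
\ee
thus fails with conditional probability at most $2e^{-8(B+3)k}$. By Fact \ref{fact:count}, it fails at $u/8$ or more indices with $\QQ$-probability at most $e^{-(B+2)ku}$. We sum over patterns and apply \eqref{eq:transfer}. We may then assume that, for every pattern, \eqref{eq:dir} holds for most $\ell$.

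\emph{Conclusion}: Suppose that there are at least $u$ errors, and let $\ell^*$ be the section of the $\lceil u\rceil$th. The wrong decisions before $\ell^*$ form a pattern $\Pi$. For all $\ell\le\ell^*$,
\[
\mb e_\ell:=\hat{\mb m}_\ell-\mb m_\ell^\circ=\chi_\ell\sqrt{\delta_\ell}\,\mb D^\Pi_{\ell-1},
\]
and $\norm{\mb e_\ell}\le C\eta\sqrt k$ by \eqref{eq:size}. If \eqref{eq:dir} holds at such an $\ell$, then (i) gives
\[
\begin{split}
&\Psi_\ell(\hat{\mb m}_\ell)-\Psi_\ell(\mb m_\ell^\circ)\\
&\quad=\ip{\mb G_\ell}{\mb e_\ell}-\ip{\mb m_\ell^\circ-\mb m_\ell}{\mb e_\ell}-\norm{\mb e_\ell}^2/2\ge-C\eta k.
\end{split}
\]
If the inequality in (ii) also holds at $\ell$, then \eqref{eq:pass} follows, because $\Gamma$ is large.

Every error up to $\ell^*$ is therefore at a long search, a false alarm, an exception to \eqref{eq:dir} for $\Pi$, or an exception to (ii). There are fewer than $3u/8+u/4<u$ such indices, a contradiction. Thus all the errors together form a pattern, and \eqref{eq:size} bounds $\hat{\mb T}_L-\mb T_L$.
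\end{IEEEproof}

Each procedure uses at most one inner product per column and $O(n)$ further operations per section. Its cost is $O(n\sum_\ell M_\ell)$, which is linear in the size of $\mb A$.

\section{SPARC for Compression with Side-Information at the Decoder}\label{sec:wz}
Let the source be i.i.d.\ $X\sim\mc N(0,\sigma^2)$. The decoder observes $Y=X+Z$, where $Z\sim\mc N(0,N)$ is independent of $X$. Put $v=\Var(X|Y)$. For $0<D<v$, the optimal rate is $R^*(D)=\frac12\log(v/D)$ \cite{WynerZiv}. The classical scheme uses $U=X+V$, with independent Gaussian $V$ of variance $vD/(v-D)$. Its nested rates are $I(U;X)$ and $I(U;Y)$.

To see how a SPARC can produce $U$ in one pass, scale so that $v=1$. By \eqref{eq:key} with $\mb w=\mb x$, the encoder can make $\mb T_\ell$ behave like $t_\ell\mb x$ plus a Brownian motion at time $t_\ell$. After $\ell-1$ sections, the decoder knows $\mb x$ up to mean-squared error $1/\rho_{\ell-1}$. It can then predict the next probe up to squared distance $2r_\ell$. By \eqref{eq:score}, it needs about $r_\ell$ nats to identify the column.

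We state the result for individual sequences. Here $\mb y$ stands for the decoder's initial estimate of $\mb x$.

\begin{thm}\label{thm:wz}
Consider a $B$-regular nested codebook and an admissible pair $(\eta,u)$ such that, for all $\ell$,
\be\label{eq:wzsize}
\log K_\ell\ge r_\ell+\Gamma\eta k,\qquad \log M'_\ell\ge h_\ell-r_\ell.
\ee
There is an encoder that maps $\mb x$ to a codeword and sends its bin, and a decoder that maps the bin and $\mb y$ to a codeword $\mb A\hat\beta$, with the following properties. Each costs $O(n\sum_\ell M_\ell)$. For any fixed $\mb x,\mb y$ with
\be\label{eq:wzin}
\abs{\mb x}^2\le\omega+\eta,\qquad \abs{\mb x-\mb y}^2\le1+\eta,
\ee
with probability at least $1-Ce^{-c\eta^2ku}$, fewer than $u$ sections are decoded incorrectly and
\[
\hat{\mb x}=\frac{\mb y+\mb A\hat\beta}{1+t_*}\quad\text{satisfies}\quad\abs{\mb x-\hat{\mb x}}^2\le\frac1{1+t_*}+C\eta.
\]
The probability is over $\mb A$ and the encoder's random numbers.
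\end{thm}

\begin{corr}\label{cor:wz}
For every $\sigma^2,N>0$ and $D\in(0,v)$, each of the three schedules gives nested SPARCs with the following performance for all large $n$.

(a) At any fixed rate above $R^*(D)$: bounded section sizes, cost $O(n^2)$, and $\PP(\abs{\mb X-\hat{\mb X}}^2>D)\le e^{-\Omega(n)}$.

(b) For any $b>0$: section sizes at most $n^b$, cost $O(n^{2+b})$, rate $R^*(D)+O(\sqrt{\log\log n/\log n})$, and excess-distortion probability at most $e^{-n/\log^2n}$.

With the uniform schedule, $K_\ell,M'_\ell,\gamma_\ell$ do not depend on $\ell$. With the minimal schedule, $(R_1,R_2)$ tends to $(I(U;X),I(U;Y))$ as the gap tends to zero.
\end{corr}
\begin{IEEEproof}
For $D'\in[D/2,D]$, set $\omega=\sigma^2/v$ and $t_*=v/D'-1$. One $B$ serves all these values of $D'$. Put
\[
\mb x=\frac{\mb X}{\sqrt v},\qquad \mb y=\frac{\sigma^2}{\sigma^2+N}\,\frac{\mb Y}{\sqrt v}.
\]
By Fact \ref{fact:gauss}(a), \eqref{eq:wzin} fails only on a rare event. For small $\eta$ we can take $D'=D-vC\eta$, with $C$ as in the theorem. The distortion is then at most $D$ outside a rare event.

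Let $K_\ell,M'_\ell$ be the smallest integers satisfying \eqref{eq:wzsize}. For the uniform schedule, raise every $M'_\ell$ to $\max_jM'_j$. By \eqref{eq:sum}, the rate is $R^*(D)+O(\eta)$. For the minimal schedule, \eqref{eq:min} gives
\[
R_1=\frac12\log\Big(1+\frac{\sigma^2(v-D)}{vD}\Big)+O(\eta)=I(U;X)+O(\eta),
\]
and hence $R_2=I(U;Y)+O(\eta)$. Choices (A) and (B) give parts (a) and (b).
\end{IEEEproof}

By averaging, the matrix and the encoder's random numbers (one per column) can be fixed in Corollary \ref{cor:wz}. The code is then deterministic.

\emph{Proof of Theorem \ref{thm:wz}}:

We use the source mode.

\emph{Encoder}: Use the probes $\sqrt{\delta_\ell}\,(\mb x-\kappa_\ell\mb T_{\ell-1})$, and send $(p_1,\dots,p_L)$.

\emph{Decoder}: Use the probes
\[
\hat{\mb m}_\ell=\sqrt{\delta_\ell}\left(\frac{\mb y+\hat{\mb T}_{\ell-1}}{\rho_{\ell-1}}-\kappa_\ell\hat{\mb T}_{\ell-1}\right),
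\]
which have the form \eqref{eq:probe}. The decoded codeword is $\mb A\hat\beta=\hat{\mb T}_L$.

\emph{Error Analysis}: Define $\mb W_\ell=\sum_{j\le\ell}\sqrt{\delta_j}\,\mb G_j$ and
\[
\mb m_\ell^*=\sqrt{\delta_\ell}\,\big((1-\kappa_\ell t_{\ell-1})\mb x-\kappa_\ell\mb W_{\ell-1}\big).
\]
Under $\QQ$, $\mb W_\ell\sim\mc N(0,t_\ell\mb I)$. By Fact \ref{fact:gauss}(a), \eqref{eq:wzin} and \eqref{eq:transfer}, outside a rare event we have, for all $\ell$,
\be\label{eq:wzgood}
\begin{split}
\norm{\mb m_\ell^*}^2/2&\le h_\ell+C\eta k,\\
\abs{\mb y-\mb x+\mb W_\ell}^2&\le\rho_\ell+C\eta.
\end{split}
\ee
Assume \eqref{eq:wzgood}. We claim that no probe is reset and that
\be\label{eq:bm}
\mb T_\ell=t_\ell\mb x+\mb W_\ell.
\ee
This is true at $\ell=0$. If it holds at $\ell-1$, the probe proposed in section $\ell$ is $\mb m_\ell^*$. That probe satisfies \eqref{eq:budget}, because $\log M_\ell\ge h_\ell+\Gamma\eta k$. So $\mb m_\ell=\mb m^*_\ell$, and \eqref{eq:key} with $\mb w=\mb x$ gives \eqref{eq:bm} at $\ell$.

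It follows that
\[
\mb m_\ell^\circ-\mb m_\ell=\frac{\sqrt{\delta_\ell}}{\rho_{\ell-1}}\,(\mb y-\mb x+\mb W_{\ell-1}).
\]
Thus $\norm{\mb m_\ell^\circ-\mb m_\ell}^2/2\le r_\ell+C\eta k$. This gives condition (i) of Lemma \ref{lem:decode}, and also $\norm{\mb m_\ell^\circ}\le C\sqrt k$.

The vector $\mb m_\ell^\circ$ is $\mc F_{\ell-1}$-measurable. Under $\QQ$, the inequality $\ip{\mb G_\ell}{\mb m_\ell^\circ}\ge-\eta\sqrt k\,\norm{\mb m_\ell^\circ}$ therefore fails with conditional probability at most $e^{-\eta^2k/2}$. By Fact \ref{fact:count} and \eqref{eq:transfer}, it holds for most $\ell$ outside a rare event. For those $\ell$,
\[
\Psi_\ell(\mb m_\ell^\circ)\ge-r_\ell-C\eta k\ge-\log K_\ell+(\Gamma-C)\eta k,
\]
which is condition (ii). Lemma \ref{lem:decode} now bounds the number of section errors and gives $\abs{\hat{\mb T}_L-\mb T_L}\le C\eta$. Finally,
\[
\hat{\mb x}-\mb x=\frac{(\mb y-\mb x+\mb W_L)+(\hat{\mb T}_L-\mb T_L)}{\rho_L},
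\]
and \eqref{eq:wzgood} gives the distortion bound.
\hfill\ensuremath{\blacksquare}

\section{SPARC for the Dirty-Paper Channel}\label{sec:dp}
The channel is now $Y=X+S+Z$, with independent i.i.d.\ state $S\sim\mc N(0,\sigma_s^2)$ and noise $Z\sim\mc N(0,N)$. The encoder knows the whole state sequence and must satisfy $\abs{\mb X}^2\le P$. The capacity is $\mc C=\frac12\log(1+P/N)$ \cite{Costa}. Costa's scheme uses $U=X+\alpha S$ with $\alpha=P/(P+N)$. Its nested rates are $I(U;Y)$ and $I(U;S)$.

We exchange the two probes of Section \ref{sec:wz}. Each section then acts as a weak dirty-paper code. It treats the state and the earlier layers as known interference, and the later layers as noise. With the scaling $P+N=1$, the noise seen by layer $\ell$ has power about $1/\rho_\ell$, and the layer has power about $\delta_\ell/\rho_\ell^2$. It can therefore carry about $r_\ell$ nats. The layers add up to an input of Costa's form.

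\begin{thm}\label{thm:dp}
Consider a $B$-regular nested codebook and an admissible pair $(\eta,u)$ such that, for all $\ell$,
\be\label{eq:dpsize}
\begin{split}
\log K_\ell&\le r_\ell-\Gamma\eta k,\\
\log M'_\ell&\ge h_\ell-r_\ell+\Gamma\eta k.
\end{split}
\ee
There is an encoder that picks a codeword $\mb A\beta$ in the bin $(p_1,\dots,p_L)$ named by the message and transmits
\[
\mb x=\frac{\mb A\beta-t_*\mb s}{1+t_*},
\]
and a decoder that observes only $\mb y=\mb x+\mb s+\mb z$, with the following properties. Each costs $O(n\sum_\ell M_\ell)$. For any fixed message and any fixed $\mb s,\mb z$ with
\be\label{eq:dpin}
\abs{\mb s}^2\le\omega-1+\eta,\qquad\abs{\mb z}^2\le\frac1{1+t_*}+\eta,
\ee
with probability at least $1-Ce^{-c\eta^2ku}$, fewer than $u$ sections are decoded incorrectly and $\abs{\mb x}^2\le t_*/(1+t_*)+\eta$. The probability is over $\mb A$ and the encoder's random numbers.
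\end{thm}

\begin{corr}\label{cor:dp}
For every $P,N>0$ and $\sigma_s^2\ge0$, each of the three schedules gives nested SPARCs that satisfy the power constraint and have the following performance for all large $n$.

(a) At any fixed rate below $\mc C$, with an outer code: bounded section sizes, cost $O(n^2)$, and message error probability $e^{-\Omega(n)}$.

(b) For any $b>0$, with an outer code: section sizes at most $n^b$, cost $O(n^{2+b})$, rate $\mc C-O(\sqrt{\log\log n/\log n})$, and message error probability at most $e^{-n/\log^2n}$.

(c) At any fixed rate below $\mc C$, with no outer code: polynomial section sizes and cost, of degree depending on the rate, and message error probability at most $1/n$.

With the uniform schedule, $K_\ell,M'_\ell,\gamma_\ell$ do not depend on $\ell$. With the minimal schedule, $(R_1,R_2)$ tends to $(I(U;Y),I(U;S))$ as the gap tends to zero.
\end{corr}
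\begin{IEEEproof}
For small $\eta$, let $P'=P-(P+N)\eta\ge P/2$. Divide all signals by $\sqrt{P'+N}$, and set $t_*=P'/N$ and $\omega=1+\sigma_s^2/(P'+N)$. Outside a rare event, \eqref{eq:dpin} holds and the unscaled input has power at most $P$. If its power exceeds $P$, the encoder sends $\mb 0$ and we count an error.

Let $K_\ell$ be the largest power of two, and $M'_\ell$ the smallest integer, satisfying \eqref{eq:dpsize}. This is possible for small $\eta$, since $r_\ell\ge ck$. For the uniform schedule, raise every $M'_\ell$ to $\max_jM'_j$. By \eqref{eq:sum}, the rate is $\mc C-O(\eta)$. For the minimal schedule, \eqref{eq:min} gives
\[
R_1=\frac12\log\Big(1+\frac PN+\frac{P\sigma_s^2}{N(P+N)}\Big)+O(\eta).
\]
This is $I(U;Y)+O(\eta)$, and hence $R_2=I(U;S)+O(\eta)$. Choice (C) proves part (c).

With choice (A), the sections carry $\Theta(k)$ bits each, so a fraction at most $C\eta^2$ of the bits is wrong outside a rare event. For every $\xi>0$ there are $\xi'>0$ and binary codes of all large lengths, with rate at least $1-\xi$, that correct any fraction $\xi'$ of errors. They can be encoded and decoded in quadratic time: concatenate a Reed-Solomon code with a Gilbert-Varshamov code of logarithmic length \cite{Forney}. Taking first $\xi$ and then $\eta$ small proves (a).

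With choice (B), use a Reed-Solomon code with symbols of $\lceil\log_2n\rceil$ bits. There are $\Theta(L)$ symbols, and each section meets $O(1)$ of them. A redundancy fraction $O(\eta^2)$ therefore corrects all the errors. This proves (b).
\end{IEEEproof}

As before, the code can be made deterministic if the error probability is averaged over messages.

\emph{Proof of Theorem \ref{thm:dp}}:

We use the channel mode.

\emph{Encoder}: Put $\mb s_\ell=(\mb s+\mb T_\ell)/\rho_\ell$. Use the probe $\sqrt{\delta_\ell}\,(\mb s_{\ell-1}-\kappa_\ell\mb T_{\ell-1})$ in subsection $p_\ell$. Transmit $\mb x=\mb s_L-\mb s$, which is the vector in the statement.

\emph{Decoder}: Use the probes $\hat{\mb m}_\ell=\sqrt{\delta_\ell}\,(\mb y-\kappa_\ell\hat{\mb T}_{\ell-1})$, and output the subsections of the decoded columns. Since $\mb s$ and $\mb z$ are fixed, $\mb y$ is a function of $\mb a_1,\dots,\mb a_L$. The probes thus have the form \eqref{eq:probe}.

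\emph{Error Analysis}: Define $\alpha_\ell=\delta_\ell/\rho_\ell\in(0,1)$ and
\[
\begin{split}
\mb V_\ell&=\sum_{j\le\ell}\frac{\sqrt{\delta_j}}{\rho_j}\,\mb G_j,\qquad
\mb d_\ell=\sqrt{\delta_\ell}\,(\mb z+\mb V_L-\mb V_\ell),\\
\mb m_\ell^*&=\sqrt{\delta_\ell}\,\big((1-\kappa_\ell t_{\ell-1})\mb s+(1-\kappa_\ell\rho_{\ell-1})\mb V_{\ell-1}\big).
\end{split}
\]
We have $\delta_j/\rho_j^2\le1/\rho_{j-1}-1/\rho_j$. Under $\QQ$, the entries of $\mb V_\ell$ are therefore i.i.d.\ Gaussian with variance at most $t_\ell/\rho_\ell$. Those of $\mb V_L-\mb V_\ell$ have variance at most $1/\rho_\ell-1/\rho_L$. We apply Fact \ref{fact:gauss}(a), \eqref{eq:hr}, \eqref{eq:dpin} and \eqref{eq:transfer}. Outside a rare event, for all $\ell$,
\be\label{eq:dpgood}
\begin{split}
\norm{\mb m_\ell^*}^2/2&\le h_\ell-r_\ell+C\eta k,\\
\norm{\mb d_\ell}^2&\le n\alpha_\ell+C\eta k,\\
1-\eta\le\abs{\mb G_\ell}^2&\le1+\eta,\\
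\abs{\mb V_L}^2&\le t_*/(1+t_*)+\eta.
\end{split}
\ee

Assume \eqref{eq:dpgood}. We claim that no probe is reset and that $\mb s_\ell=\mb s+\mb V_\ell$. This is true at $\ell=0$. If it holds at $\ell-1$, then $\mb T_{\ell-1}=t_{\ell-1}\mb s+\rho_{\ell-1}\mb V_{\ell-1}$, so the proposed probe is $\mb m_\ell^*$. By \eqref{eq:dpsize}, that probe satisfies \eqref{eq:budget}. Now \eqref{eq:key} with $\mb w=\mb s_{\ell-1}$ gives
\[
\rho_\ell\mb s_\ell=\rho_\ell\mb s_{\ell-1}+\sqrt{\delta_\ell}\,\mb G_\ell,
\]
which proves the claim. In particular $\mb x=\mb V_L$, so the power bound holds.

We also obtain
\[
\mb m_\ell^\circ-\mb m_\ell=\sqrt{\delta_\ell}\,(\mb y-\mb s_{\ell-1})=\alpha_\ell\mb G_\ell+\mb d_\ell.
\]
Its norm is at most $C\sqrt k$, which is condition (i) of Lemma \ref{lem:decode}. Substituting in \eqref{eq:score} gives
\be\label{eq:dpscore}
\begin{split}
\Psi_\ell(\mb m_\ell^\circ)={}&\ip{\mb G_\ell}{\mb m_\ell}+(1-\alpha_\ell)\ip{\mb G_\ell}{\mb d_\ell}\\
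&+\Big(\alpha_\ell-\frac{\alpha_\ell^2}2\Big)\norm{\mb G_\ell}^2-\frac{\norm{\mb d_\ell}^2}2.
\end{split}
\ee

The vector $\mb m_\ell$ is $\mc F_{\ell-1}$-measurable, while $\mb d_\ell$ is a function of $\mb G_{\ell+1},\dots,\mb G_L$. We apply Fact \ref{fact:count} twice under $\QQ$, with $\pi=e^{-\eta^2k/2}$. The first time we use the filtration $(\mc F_\ell)$, and the second time we reveal $\mb G_L,\dots,\mb G_1$ in reverse order. By \eqref{eq:transfer}, outside a rare event each of
\[
\ip{\mb G_\ell}{\mb m_\ell}\ge-\eta\sqrt k\,\norm{\mb m_\ell},\quad
\ip{\mb G_\ell}{\mb d_\ell}\ge-\eta\sqrt k\,\norm{\mb d_\ell}
\]
holds for most $\ell$. So the first line of \eqref{eq:dpscore} is at least $-C\eta k$, except at fewer than $u/4$ indices.

By \eqref{eq:dpgood} and $\alpha_\ell\le B/L\le B\eta$, the second line is at least $n\alpha_\ell/2-C\eta k$. Moreover, $r_\ell-n\alpha_\ell/2\le n\delta_\ell^2/2\le C\eta k$. Except at fewer than $u/4$ indices, we conclude that
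\[
\Psi_\ell(\mb m_\ell^\circ)\ge r_\ell-C\eta k\ge\log K_\ell+(\Gamma-C)\eta k.
\]
This is condition (ii), and Lemma \ref{lem:decode} completes the proof.
\hfill\ensuremath{\blacksquare}

\section{SPARC for Distributed Source Coding}\label{sec:bt}
Let $(X_0,\dots,X_d)$ be zero-mean and jointly Gaussian, with positive variances, and i.i.d.\ over time. For $1\le i\le d$, encoder $i$ observes only $\mb X_i$. One decoder estimates all the components. The Gaussian Berger-Tung scheme \cite{Berger} uses $U_i=X_i+V_i$, where the $V_i\sim\mc N(0,Q_i)$, $Q_i>0$, are independent of each other and of the sources.

Theorem \ref{thm:wz} places no distributional assumption on the side-information. The output of one SPARC decoder can therefore serve as side-information for the next.

\begin{thm}\label{thm:bt}
Suppose that encoder $i$ has a rate larger than $I(X_i;U_i|U_1,\dots,U_{i-1})$ for $1\le i\le d$, and that $D_j>\Var(X_j|U_1,\dots,U_d)$ for $0\le j\le d$. Then nested SPARCs with bounded section sizes and cost $O(n^2)$ meet all the distortion levels $D_j$ with probability $1-e^{-\Omega(n)}$.
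\end{thm}
\begin{IEEEproof}
We prove the following by induction on $i$. For every $\xi>0$, the first $i$ codes can be chosen to produce $\hat{\mb U}_1,\dots,\hat{\mb U}_i$ with this property: except with exponentially small probability, all inner products among $\mb X_0,\dots,\mb X_d,\hat{\mb U}_1,\dots,\hat{\mb U}_i$, divided by $n$, are within $\xi$ of the corresponding covariances. For $i=0$ this is Gaussian concentration.

For the inductive step, let $v_i=\Var(X_i|U_1,\dots,U_{i-1})>0$, and write $\EE[X_i|U_1,\dots,U_{i-1}]=\sum_{j<i}\lambda_jU_j$. Set
\[
\mb x=\frac{\mb X_i}{\sqrt{v_i}},\quad \mb y=\frac{\sum_{j<i}\lambda_j\hat{\mb U}_j}{\sqrt{v_i}},\quad t_*=\frac{v_i}{Q_i},
\]
and $\omega=\Var(X_i)/v_i$. Fix a small $\eta$. Apply the hypothesis for $i-1$ with an accuracy at most $\eta$ and small enough to imply \eqref{eq:wzin}.

Condition on the sources and the earlier decoder outputs. Apply Theorem \ref{thm:wz} with a fresh matrix, choice (A), and the section sizes of Corollary \ref{cor:wz}. The rate is within $O(\eta)$ of
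\[
\tfrac12\log(1+v_i/Q_i)=I(X_i;U_i|U_1,\dots,U_{i-1}).
\]
Put $\hat{\mb U}_i=\sqrt{v_i}\,\hat{\mb T}_L/t_*$ and $\tilde{\mb V}=\sqrt{v_i}\,\mb W_L/t_*$. By \eqref{eq:bm} and Lemma \ref{lem:decode}, $\abs{\hat{\mb U}_i-\mb X_i-\tilde{\mb V}}=O(\eta)$ outside a rare event.

Under $\QQ$, $\tilde{\mb V}\sim\mc N(0,Q_i\mb I)$. By \eqref{eq:transfer}, outside a rare event $\abs{\tilde{\mb V}}^2=Q_i+O(\eta)$, and $\ip{\tilde{\mb V}}{\mb w}/n=O(\eta)$ for each of the finitely many vectors $\mb w$ on which we conditioned. Taking $\eta$ small completes the induction.

Finally, the decoder applies the linear MMSE estimators to $\hat{\mb U}_1,\dots,\hat{\mb U}_d$. The resulting distortions are $\Var(X_j|U_1,\dots,U_d)+O(\xi)$.
\end{IEEEproof}

Time-sharing among the orders of the encoders gives every interior point of the Gaussian Berger-Tung region. That region is the optimal one for the quadratic Gaussian two-encoder problem \cite{WTV} and for the quadratic Gaussian CEO problem \cite{Oohama,PTR}.

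\section{Conclusion}\label{sec:conc}
One pass over the design matrix at each terminal suffices for rate-optimal Gaussian binning with SPARCs. The same schedules serve the Wyner-Ziv and dirty-paper problems, with the probes of the encoder and decoder exchanged. Two questions remain. We obtain equal coefficients and the classical nested rates with different schedules, and we do not show that both can be had at once. Also, our gap of order $\sqrt{\log\log n/\log n}$ is larger than the order $\log\log n/\log n$ known for feasible point-to-point SPARCs \cite{JB14,VST}. A decoder that returns to undecided sections may reduce it.

\begin{thebibliography}{99}
\bibitem{WynerZiv} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
\bibitem{GP} S. I. Gelfand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, 1980.
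\bibitem{Costa} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{ZSE} R. Zamir, S. Shamai, and U. Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{PolarLat} L. Liu, J. Shi, and C. Ling, ``Polar lattices for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{Sener} M. Y. \c{S}ener, G. Kramer, S. Shamai, R. B\"ohnke, and W. Xu, ``Polar coded quantization for distributed source coding,'' arXiv:2604.18335, 2026.
\bibitem{JB12} A. Joseph and A. R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{JB14} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<C$,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
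\bibitem{RGV} C. Rush, A. Greig, and R. Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{RHV} C. Rush, K. Hsieh, and R. Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{VST} R. Venkataramanan, T. Sarkar, and S. Tatikonda, ``Lossy compression via sparse linear regression: Computationally efficient encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{RV26} G. Reeves and R. Venkataramanan, ``Lossy compression via sparse regression codes: Generalized construction and finite-length bounds,'' arXiv:2608.14494, 2026.
\bibitem{VT12} R. Venkataramanan and S. Tatikonda, ``Sparse regression codes for multi-terminal source and channel coding,'' arXiv:1212.2125, 2012.
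\bibitem{VT17} R. Venkataramanan and S. Tatikonda, ``The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{Mono} R. Venkataramanan, S. Tatikonda, and A. Barron, ``Sparse regression codes,'' \emph{Found. Trends Commun. Inf. Theory}, vol. 15, 2019.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{PKL} B. Phan, A. Khisti, and C. Louizos, ``Importance matching lemma for lossy compression with side information,'' in \emph{Proc. AISTATS}, 2024.
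\bibitem{PK} B. Phan and A. Khisti, ``Channel simulation and distributed compression with ensemble rejection sampling,'' arXiv:2510.05552, 2025.
\bibitem{Eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol. 23, 2013.
\bibitem{Theis} L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer, ``Lossy compression with Gaussian diffusion,'' arXiv:2206.08889, 2022.
\bibitem{SM} Y. Steinberg and N. Merhav, ``On successive refinement for the Wyner-Ziv problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{CS} G. Caire and S. Shamai, ``On the achievable throughput of a multiantenna Gaussian broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{Vershynin} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012.
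\bibitem{Forney} G. D. Forney, \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{Berger} T. Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications}. Springer, 1978.
\bibitem{WTV} A. B. Wagner, S. Tavildar, and P. Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Oohama} Y. Oohama, ``Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{PTR} V. Prabhakaran, D. Tse, and K. Ramchandran, ``Rate region of the quadratic Gaussian CEO problem,'' in \emph{Proc. IEEE ISIT}, 2004.
\end{thebibliography}
\end{document}
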